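# A One-Square Convergence Proof for Byzantine-Robust Distributed Learning with Heterogeneous Data

Claude

*Autonomous unpublished manuscript*

***Abstract*—DeSGD, due to Xu, Yan, Zheng and Huang, protects distributed training under label skew by aggregating gradients one class at a time. We give a simpler, self-contained proof of its convergence theorem. The idea is to complete a single square, before taking expectations, so that the poisoned update appears only through its distance to the honest average. This distance is exactly what a resilient defense controls, so the bias and variance of the poisoned update never need to be estimated. The proof allows the attack to depend on the honest noise, which the original calculation does not account for. It also reduces every term of the original bound by at least half and extends the learning rates from $\eta\le 1/(4L)$ to $\eta<1/L$.**

***Index Terms*—Distributed Optimization, Byzantine Robustness, Label Skew, Convergence Analysis**

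## I. Introduction

A server that trains a model on gradients from remote workers cannot check how those gradients were produced. Robust aggregation limits the influence of dishonest workers, provided that the honest messages lie close together [2], [3]. Label skew destroys this closeness. The DeSGD scheme of Xu et al. [1] restores it by comparing only gradients of the same class. Their main theorem bounds the average squared gradient norm on a smooth non-convex objective, with an error floor that does not involve the differences between classes.

Several analyses of this kind are available. The proof in [1] estimates both the bias and the mean squared error of the poisoned update, and imports a sampling lemma from [4]. The closest general result is the biased-SGD analysis of Ajalloeian and Stich [5], which takes a bias bound and a variance bound as inputs. A reduction from Byzantine learning to inexact gradient oracles is developed in [6]. Matching upper and lower error bounds for robust SGD are proved in [7], and an analysis through virtual iterates is given in [8].

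In this work, we prove the theorem of [1] from one algebraic identity, with no auxiliary sequence and no external lemma. The ingredients have precedents. Absorbing the product of noise and step into an unused quadratic term is a device from stochastic composite optimization [9], the final telescoping is standard [10], and the variance of a sample without replacement is classical [11]. Our contribution is to center the first device at the honest average, so that the definition of resilience applies directly.

## II. Problem Setup

### A. Threat Model

An honest server communicates with $n$ workers, of which at most $f$ are Byzantine. Their messages may depend on the entire history, on the classes currently requested, and on all current honest gradients.

### B. Problem Formulation

The goal is to minimize a differentiable function $F:\mathbb{R}^d\to\mathbb{R}$ with $F^*=\inf F>-\infty$, starting from a fixed point $\mathbf{x}_0$. There are $C\ge2$ classes. Class $c$ has loss $F_c$, and $\mathcal{G}_c$ is the set of honest workers holding data of that class.

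We write $\mathbb{E}_t$ for expectation given everything before round $t$, and $\mathbb{E}_{t,S}$ when the classes requested in round $t$ are given as well.

## III. The Proposed Analysis

This section recalls the scheme analyzed in [1, Theorem 1] and then proves its convergence.

### A. Class-wise Gradient

In round $t$, the server requests a set $S_t\subseteq[C]$ of $K$ classes, where $1\le K\le C$. For each $c\in S_t$, every worker $i\in\mathcal{G}_c$ returns a stochastic gradient $g_t^{(c,i)}$ of $F_c$ at $\mathbf{x}_t$. The honest averages are

$$\bar g_t^c=\frac{1}{|\mathcal{G}_c|}\sum_{i\in\mathcal{G}_c}g_t^{(c,i)},\qquad \bar g_t=\frac1K\sum_{c\in S_t}\bar g_t^c. \tag{1}$$

### B. Robust Gradient Aggregation

The server aggregates all messages for class $c$, honest or not, into a vector $\hat g_t^c$. It then sets

$$\hat g_t=\frac1K\sum_{c\in S_t}\hat g_t^c,\qquad \mathbf{x}_{t+1}=\mathbf{x}_t-\eta\hat g_t. \tag{2}$$

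We use resilience in the form given in [1], where it is adapted from [3].

**Definition 1 ($(f,\lambda)$-Resilience).** The aggregation rule is $(f,\lambda)$-resilient if, whatever the Byzantine workers send, each requested class satisfies

$$\|\hat g_t^c-\bar g_t^c\|^2\le\lambda\max_{i,j\in\mathcal{G}_c}\mathbb{E}_{t,S}\|g_t^{(c,i)}-g_t^{(c,j)}\|^2. \tag{3}$$

### C. Convergence Analysis and Insights

**Assumption 1.** *The losses and the honest gradients satisfy the following.*

1. ***Smoothness:*** *For some $L>0$ and all $\mathbf{x},\mathbf{y}$,*
$$F(\mathbf{y})\le F(\mathbf{x})+\langle\nabla F(\mathbf{x}),\mathbf{y}-\mathbf{x}\rangle+\frac L2\|\mathbf{y}-\mathbf{x}\|^2.$$
2. ***Local sampling:*** *Given the history and $S_t$, the honest gradients of each requested class $c$ are independent, with mean $\nabla F_c(\mathbf{x}_t)$.*
3. ***Bounded variance:***
$$\mathbb{E}_{t,S}\|g_t^{(c,i)}-\nabla F_c(\mathbf{x}_t)\|^2\le\sigma^2,\qquad \|\nabla F_c(\mathbf{x})-\nabla F(\mathbf{x})\|^2\le\zeta^2.$$

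**Assumption 2.** *Every class satisfies $|\mathcal{G}_c|\ge m>f$.*

**Assumption 3.** *Given the history, $S_t$ is a uniformly random $K$-subset of $[C]$, and the selection is unbiased:*

$$\mathbb{E}_t\bar g_t=\frac1C\sum_{c=1}^C\nabla F_c(\mathbf{x}_t)=\nabla F(\mathbf{x}_t).$$

**Remark 1.** *These are the hypotheses used in [1], where two of them are implicit. Independence of the workers gives the term $\sigma^2/m$ there, and uniform selection is needed for the sampling lemma of [4]. Section IV-B shows that the original bound is false without either one. We assume no independence between different classes.*

**Theorem 1.** *Let Assumptions 1–3 hold, let the aggregation rule be $(f,\lambda)$-resilient, and put*

$$V=\frac{(C-K)\zeta^2}{(C-1)K}+\frac{\sigma^2}{m}.$$

*For every $0<\eta<1/L$ and $T\ge1$, the iterates (2) satisfy*

$$\frac1T\sum_{t=0}^{T-1}\mathbb{E}\|\nabla F(\mathbf{x}_t)\|^2\le\frac{2[F(\mathbf{x}_0)-F^*]}{\eta T}+\frac{\eta L}{1-\eta L}V+2\lambda\sigma^2. \tag{4}$$

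*In particular, for $\eta\le1/(4L)$ they satisfy the bound of [1, Theorem 1]:*

$$\frac1T\sum_{t=0}^{T-1}\mathbb{E}\|\nabla F(\mathbf{x}_t)\|^2\le\frac{4[F(\mathbf{x}_0)-F^*]}{\eta T}+4\eta L\Delta_1+\Delta_2, \tag{5}$$

*with $\Delta_1=V+2\lambda\sigma^2$ and $\Delta_2=4\lambda\sigma^2$.*

*Proof.* Fix $t$. Let $\theta=1-\eta L>0$, and let $\nu=\bar g_t-\nabla F(\mathbf{x}_t)$ be the honest noise. By smoothness,

$$\begin{aligned}
\frac2\eta\,[F(\mathbf{x}_{t+1})-F(\mathbf{x}_t)]
&\le(1-\theta)\|\hat g_t\|^2-2\langle\bar g_t-\nu,\hat g_t\rangle\\
&=\|\hat g_t-\bar g_t\|^2-\|\bar g_t\|^2+\frac{\|\nu\|^2-\|\nu-\theta\hat g_t\|^2}{\theta}.
\end{aligned}\tag{6}$$

Discard the last square. Since $\mathbb{E}_t\nu=0$, we have $\mathbb{E}_t\|\bar g_t\|^2=\|\nabla F(\mathbf{x}_t)\|^2+\mathbb{E}_t\|\nu\|^2$, and hence

$$\|\nabla F(\mathbf{x}_t)\|^2\le\frac2\eta\,[F(\mathbf{x}_t)-\mathbb{E}_tF(\mathbf{x}_{t+1})]+\frac{\eta L}{\theta}\,\mathbb{E}_t\|\nu\|^2+\mathbb{E}_t\|\hat g_t-\bar g_t\|^2. \tag{7}$$

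It remains to bound the two second moments. Given the history and $S_t$, independence shows that two honest gradients of one class have mean squared distance at most $2\sigma^2$, and that each $\bar g_t^c$ has variance at most $\sigma^2/m$. Using (3) and averaging over $c\in S_t$, convexity of the squared norm gives

$$\mathbb{E}_t\|\hat g_t-\bar g_t\|^2\le2\lambda\sigma^2,\qquad \mathbb{E}_t\|\nu-\mathbb{E}_{t,S}\,\nu\|^2\le\frac{\sigma^2}{m}. \tag{8}$$

View $S_t$ as the first $K$ entries of a uniform permutation $\pi$ of $[C]$, and set $a_k=\nabla F_{\pi(k)}(\mathbf{x}_t)-\nabla F(\mathbf{x}_t)$. Then $\mathbb{E}_{t,S}\,\nu=(a_1+\dots+a_K)/K$. Because $a_1+\dots+a_C=0$, symmetry gives $\mathbb{E}_t\langle a_j,a_k\rangle=-\mathbb{E}_t\|a_1\|^2/(C-1)$ for $j\ne k$. By the law of total variance,

$$\mathbb{E}_t\|\nu\|^2\le\frac{\sigma^2}{m}+\frac1K\Big(1-\frac{K-1}{C-1}\Big)\mathbb{E}_t\|a_1\|^2\le V. \tag{9}$$

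Insert (8) and (9) into (7) and take total expectations, which are finite by induction on $t$ since $F\ge F^*$. Averaging over $t<T$ and using $F(\mathbf{x}_T)\ge F^*$ proves (4). For $\eta L\le1/4$, each term on the right of (4) is at most half of its counterpart in (5). □

**Remark 2.** *The discarded square describes the attack that makes (7) tight. It vanishes when $\hat g_t=\nu/(1-\eta L)$, that is, when the adversary erases the true gradient and amplifies the honest noise. For this update and $F(\mathbf{x})=L\|\mathbf{x}\|^2/2$, inequality (7) is an equality.*

## IV. Evaluation of the Argument

### A. Comparison with Earlier Proofs

**The original proof.** The first display in the proof of [1, Theorem 1] treats the aggregation error $\hat g_t^c-\bar g_t^c$ as orthogonal in expectation to the noise $\bar g_t^c-\nabla F_c(\mathbf{x}_t)$. Resilience does not imply this. In one dimension, with $\lambda>0$ and non-degenerate noise, the output

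$$\hat g_t^c=\bar g_t^c+\delta\,\mathrm{sign}\big(\bar g_t^c-\nabla F_c(\mathbf{x}_t)\big)$$

obeys (3) for small $\delta>0$, yet makes the omitted cross term positive.

The shortest repair we know applies Young's inequality twice: once to $\langle\nabla F(\mathbf{x}_t),\hat g_t-\bar g_t\rangle$, and once in the form $\|\hat g_t\|^2\le2\|\bar g_t\|^2+2\|\hat g_t-\bar g_t\|^2$. Both steps create multiples of $\|\nabla F(\mathbf{x}_t)\|^2$, which must then be absorbed using $\eta\le1/(4L)$.

**Reduction to biased SGD.** To use [5, Lemma 2], one first recenters $\hat g_t$ at its own mean, which depends on the attack. Jensen's inequality bounds the squared bias by $2\lambda\sigma^2$. The variance is at most $\mathbb{E}_t\|\hat g_t-\nabla F(\mathbf{x}_t)\|^2$, which Young's inequality bounds by $2\Delta_1$. The lemma itself then needs a variance decomposition and a completed square. Our proof uses only operations of these last two kinds, so the whole reduction disappears.

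All three routes share smoothness, the moment bounds (8)–(9), one variance decomposition and telescoping. Table I lists the further inequalities that each needs. The earlier routes are already short, and the gain is that one square replaces their separate estimates.

**TABLE I:** Inequalities beyond the shared steps, and the resulting error as $T\to\infty$.

| Route | Further inequalities | Error |
|---|---|---|
| [1], repaired | Two uses of Young's inequality; absorption of the gradient terms | $4\eta L(V+2\lambda\sigma^2)+4\lambda\sigma^2$ |
| Through [5] | Jensen's inequality for the bias; variance at most second moment; Young's inequality; one discarded square | $2\eta L(V+2\lambda\sigma^2)+2\lambda\sigma^2$ |
| This work | One discarded square | $\frac{\eta L}{1-\eta L}V+2\lambda\sigma^2$ |

### B. Ablation of the Sampling Hypotheses

We check that the two hypotheses made explicit in Remark 1 are necessary for (5). Take $F(x)=x^2/2$, $L=1$ and $x_0=0$. Let all workers be honest and hold all classes equally, and use plain averaging, so that $\lambda=0$. Let $\varepsilon_t$ be independent uniform signs.

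*(i) Unbiased but non-uniform selection.* Let $C=10$ and $K=5$, with exact gradients. Five classes have loss $x^2/2+x$ and five have loss $x^2/2-x$. The server requests the group with sign $\varepsilon_t$. Here $\sigma=0$ and $\zeta=1$.

*(ii) Dependent workers.* Let $F_c=F$ for all $c$, and let all $m=9$ workers report $x_t+\varepsilon_t$. Here $\sigma=1$ and $\zeta=0$.

In both cases $x_{t+1}=(1-\eta)x_t-\eta\varepsilon_t$, so the left side of (5) tends to $\eta/(2-\eta)>\eta/2$. The right side equals $4\eta/9$, so (5) fails for large $T$.

The proof still gives a guarantee in these settings. For arbitrary unbiased selection, convexity gives (9) with the first term of $V$ replaced by $\zeta^2$. For dependent workers, (8) holds with the bounds $4\lambda\sigma^2$ and $\sigma^2$. Inequality (7) is unchanged in both cases.

## V. Conclusion

We derived the convergence theorem of DeSGD from one completed square and elementary second-moment bounds. The square is discarded for each realization, so correlation between the attack and the honest noise needs no separate treatment. The resulting bound has smaller constants than the original and holds for every learning rate below $1/L$. Like the original theorem, it concerns update (2). The cyclic momentum variant used in the experiments of [1] would need its own analysis.
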